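\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{hypo}[theorem]{Hypothesis}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Maximum likelihood for non-homogeneous Markov-switching models at the threshold boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov-switching autoregression with logistic transition probabilities becomes a threshold model when its slopes are infinite. We determine the behaviour of the maximum likelihood estimator uniformly up to and on this boundary, with no bound on the slopes and no lower bound on the transition probabilities. The location and the width $w$ of each transition are estimated at the optimal rate $\sqrt{w/n}+1/n$. The limit experiment is the product of a Gaussian shift, which carries the autoregressive parameters and the transitions with $nw\to\infty$, and of a marked Poisson experiment, which carries the other transitions. The regimes may remain hidden in the limit. With two regimes, we show that an estimated slope is exactly infinite with non-vanishing probability when $nw$ stays bounded. We also obtain a likelihood ratio test of the threshold model against the Markov-switching model which has asymptotically exact level and attains the detection boundary.
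\end{abstract}

\section*{Introduction}

Threshold autoregressions \cite{Tong} and Markov-switching autoregressions \cite{Ham} are the two standard descriptions of regime changes in a time series. The Non-Homogeneous Markov-Switching AutoRegressive (NHMS-AR) models studied by Ailliot and P\`ene \cite{AP} contain both, the former as a limit of infinite slopes. Their fit to the Canadian lynx series points towards this limit. The lower bounds imposed on the transition probabilities are estimated to be almost zero, the bootstrap interval for one slope runs from $4.77$ to $176$, and AIC and BIC disagree on whether a threshold model is sufficient. Their consistency theorem does not reach the limit. This paper gives an asymptotic theory which does.

We parametrize a logistic transition by its location $c$ and its width $w$, the inverse of the slope:
$$G_{c,w}(z)=\frac1{1+e^{-(z-c)/w}}\quad(w>0),\qquad G_{c,0}(z)=\lim_{w\downarrow0}G_{c,w}(z).$$
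Such a function will be called a \emph{gate}. Fix integers $1\le r\le s$, and write $\bar Y_k=(Y_k,\dots,Y_{k-s+1})$ and $Z_k=Y_{k-r}$.

\begin{hypo}\label{hyp1}
The process $\{U_k,X_k,Y_k\}$ takes its values in $\{0,1\}^J\times\{1,\dots,M\}\times\RR$. Given the past,
\begin{itemize}
\item the coordinates of $U_k$ are independent, and $U_{k,j}=1$ with probability $G_{c_j,w_j}(Z_k)$;
\item $X_k$ is then drawn from row $X_{k-1}$ of a stochastic matrix $A_{U_k}(a)$;
\item $Y_k=\beta_0^{(X_k)}+\sum_{\ell=1}^s\beta_\ell^{(X_k)}Y_{k-\ell}+\sigma^{(X_k)}\epsilon_k$, with $\epsilon_k$ standard Gaussian and independent of all the above.
\end{itemize}
Only $\{Y_k\}$ is observed. The parameter is $\theta=(\phi,a,(c_j,w_j)_{j\le J})$, where $\phi=(\beta^{(x)},\sigma^{(x)})_{x\le M}$.
\end{hypo}

We write $f_x(y|\bar y)$ for the Gaussian density of regime $x$. With $b(g,u)=\prod_jg_j^{u_j}(1-g_j)^{1-u_j}$, the transition matrix of the regime when $Z_k=z$ is
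$$P_\theta(z)=\sum_ub\big((G_{c_j,w_j}(z))_j,u\big)A_u(a).$$
The family includes the following models.
\begin{itemize}
\item With positive widths we get the two-regime logistic model of \cite{AP}, which is of the type introduced in \cite{DLW}, and logistic mixture autoregressions \cite{WL} driven by one lagged value.
\item With zero widths and deterministic matrices $A_u$ we get the self-exciting threshold (SETAR) model and the hysteretic model of \cite{Hyst}.
\item With zero widths and positive matrices $A_u$, the transition probabilities jump at unknown thresholds and the regimes remain hidden.
\end{itemize}

For positive widths, consistency of the Maximum Likelihood Estimator (MLE) was proved in \cite{AP} by extending \cite{DMR}. Asymptotic normality is due to Pouzo, Psaradakis and Sola \cite{PPS} and to Li and Liu \cite{LL}. These results concern a fixed parameter, with slopes confined to a compact set. For zero width, Chan \cite{Chan} found the rate $n$ and a compound Poisson limit when the threshold is known to be sharp and determines the regime. Chigansky and Kutoyants \cite{CK} obtained such a limit for the Bayes estimator in a threshold model with hidden Gaussian noise, by means of the Kalman filter.

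The closest work on the passage between the two situations is that of Amiri and Dachian \cite{AD1,AD2}. They observe a Poisson process whose intensity changes over an interval of known length $w_n$. They find the rate $\sqrt{w_n/n}$ for its location if $nw_n\to\infty$ and the rate $1/n$ if $nw_n\to0$, and leave the critical case as a possible extension. For smooth transition autoregressions, Ekner and Nejstgaard \cite{EN} discuss a parametrization which exhibits the threshold limit, and Gao, Ling and Tong \cite{GLT} test one model against the other as separate families. Here the widths are estimated, all their orders of magnitude are covered, the regimes are hidden, and the test is nested.

The proofs use several known ideas: transferring estimates from the complete to the observed data \cite{LY}, controlling the likelihood through Hellinger affinities \cite{IH}, and deriving filter stability from entropy and observability \cite{COC,vH}. The last of these replaces the lower bound on the transition probabilities.

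Section \ref{sec:general} states the general results. Section \ref{sec:two} applies them to the two-regime model, and Section \ref{sec:test} treats the test. The longer proofs are in the appendices.

\section{A general limit theorem for the MLE of NHMS-AR models}\label{sec:general}

Fix a parameter $\theta^*$. The parameter space $\Theta$ is a Borel subset of $\Phi\times\mathcal A\times(\RR\times[0,\infty))^J$ containing a relative neighbourhood of $\theta^*$. Here $\Phi$ is a compact set of values of $\phi$ with positive variances, and $\mathcal A$ is a subset of a Euclidean space. The locations and widths need not be bounded.

The sample $Y_1^n$ is generated with a parameter $\theta_n\to\theta^*$. Letting the parameter move is what makes the results uniform near the boundary. The law of $X_0$ is arbitrary. The initial value $\bar Y_0=\bar y_0$ is fixed, and none of its coordinates equals a $c_j^*$; by conditioning, this covers every initial law with a density. The likelihood $L_n(\theta)$ is the density of $Y_1^n$ computed with $X_0$ uniform, and the MLE $\hat\theta_n$ is any measurable maximizer.

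We use the distance given by
$$d(\theta,\theta')^2=|\phi-\phi'|^2+|a-a'|^2+\sum_j\int_\RR(G_{c_j,w_j}-G_{c'_j,w'_j})^2\,dz .$$
Up to universal constants,
\begin{equation}\label{eq:dist}
\int_\RR(G_{c,w}-G_{c',w'})^2\,dz\asymp\frac{\delta^2}{w'+\delta},\qquad\delta=|c-c'|+|w-w'|.
\end{equation}
Indeed, by translation and scaling we may take $c'=0$ and $w'+\delta=1$. Both sides are then continuous on a compact set and positive for $\delta>0$, and Taylor's formula applies near $\delta=0$.

\begin{hypo}\label{hyp2}
There is a finite union $I$ of compact intervals, with every $c_j^*$ in its interior, such that the following hold.
\begin{itemize}
\item[(i)] The point $\phi^*$ is interior to $\Phi$, and no other relabelling of $\phi^*$ lies in $\Phi$. The companion matrices of its $M$ autoregressions are strict contractions for a common norm.
\item[(ii)] Either $a^*$ is isolated in $\mathcal A$, or it is interior and each entry of $A_u(\cdot)$ is, near $a^*$, smooth and either positive or identically zero. Some power of $\int_IP_{\theta^*}(z)\,dz$ has positive entries.
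\item[(iii)] If two regimes of $\phi^*$ have the same variance, the difference of their regression functions is not a multiple (possibly zero) of $Y_{k-\ell}-z$, for any $1\le\ell\le s$ and $z\in I$.
\item[(iv)] For some $\kappa>0$, all $\theta\in\Theta$ and all $\theta'$ near $\theta^*$,
$$|\phi-\phi'|^2+\int_I|P_\theta-P_{\theta'}|^2\,dz\ge\kappa\min(1,d(\theta,\theta')^2).$$
\item[(v)] If $r=1$, there is $k$ such that, for every law of $X_1$, every $\bar y_0$ and every $z\in I$, the $M$ functions $y_1^{k-1}\mapsto p_{\theta^*}(Y_1^{k-1}=y_1^{k-1},Y_k=z,X_k=x)$ are linearly independent modulo null sets.
\end{itemize}
\end{hypo}

The contraction in (i) is the stability condition verified for the lynx fit in \cite{AP}. It is not imposed on the rest of $\Theta$. Condition (iii) excludes continuous threshold models, and is automatic when the variances are distinct. Condition (iv) expresses identifiability in the model where the regimes are observed. Conditions (ii), (iv) and (v) are checked for two regimes in Section \ref{sec:two}.

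\begin{theorem}[Rates]\label{thm:rate}
Assume Hypotheses \ref{hyp1} and \ref{hyp2}. For every $\theta_n\to\theta^*$ and every $\varepsilon>0$,
$$\lim_{R\to\infty}\limsup_{n\to\infty}\PP\Big(\sup_{\theta\in\Theta:\ d(\theta,\theta_n)\ge R/\sqrt n}\frac{L_n(\theta)}{L_n(\theta_n)}\ge\varepsilon\Big)=0 .$$
The MLE exists with probability tending to one, $|\hat\phi_n-\phi_n|+|\hat a_n-a_n|=O_P(n^{-1/2})$, and
\begin{equation}\label{eq:rate}
|\hat c_{n,j}-c_{n,j}|+|\hat w_{n,j}-w_{n,j}|=O_P\Big(\sqrt{\frac{w_{n,j}}n}+\frac1n\Big).
\end{equation}
\end{theorem}

To describe the limit we assume that, for all $j,j'$,
\begin{equation}\label{eq:seq}
nw_{n,j},\quad n(c_{n,j}-c_{n,j'})\quad\text{and}\quad G_{c_{n,j},w_{n,j}}(c_{n,j'})\quad\text{converge in }[-\infty,\infty].
\end{equation}
This holds for a constant sequence, and along a subsequence of any sequence. Gate $j$ is \emph{smooth} if $nw_{n,j}\to\infty$, and \emph{sharp} otherwise. Two sharp gates belong to the same \emph{cluster} if $n(c_{n,j}-c_{n,j'})$ is bounded. For each cluster $\cC$, let $c_{n,\cC}$ be the location of one of its members and $c_\cC$ its limit.

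The local parameter is $(h,v)$. The vector $h$ collects $\sqrt n(\phi-\phi_n)$, $\sqrt n(a-a_n)$ unless $a^*$ is isolated, and $\sqrt{n/w_{n,j}}\,(c_j-c_{n,j},w_j-w_{n,j})$ for the smooth gates. The vector $v$ collects
$$v_j=(\gamma_j,\omega_j)=\big(n(c_j-c_{n,\cC}),\,nw_j\big)\in\RR\times[0,\infty)$$
for the sharp gates $j\in\cC$. The true parameter is $(0,v_n)$, where $v_n\to v^*$. We set $\Lambda_n(h,v)=L_n(h,v)/L_n(0,v_n)$.

Let $p^*$ be the stationary density of $Y_k$ under $\theta^*$. For $u\in\{0,1\}^J$, let $Q_{\cC,u}$ be the law of the stationary $\theta^*$-chain conditioned on $Z_0=c_\cC$, with $U_0$ forced to equal $u$. Explicitly, the past up to $X_{-r}$ is weighted by $f_{X_{-r}}(c_\cC|\bar Y_{-r-1})/p^*(c_\cC)$, then $Y_{-r}=c_\cC$, and the chain runs on as usual except that $U_0=u$. Let $q_{\cC,u}(\mathbf y)$ be the density under $Q_{\cC,u}$ of the observed path $\mathbf y\in\RR^{\mathbb Z}$, with respect to the sum $\nu_\cC$ of these $2^J$ path laws.

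Let $g^v_\cC(t)\in[0,1]^J$ have coordinates $G_{v_j}(t)$ for $j\in\cC$, and $\lim_nG_{c_{n,j},w_{n,j}}(c_{n,\cC})$ for $j\notin\cC$. Put
$$\lambda^v_\cC(t,\mathbf y)=p^*(c_\cC)\sum_ub(g^v_\cC(t),u)\,q_{\cC,u}(\mathbf y).$$
Take independent Poisson processes $\Pi_\cC$ with intensities $\lambda_\cC^{v^*}\,dt\,d\nu_\cC$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(v)=\prod_\cC\ \prod_{(t,\mathbf y)\in\Pi_\cC}\frac{\lambda_\cC^v(t,\mathbf y)}{\lambda_\cC^{v^*}(t,\mathbf y)} .
\end{equation}
On a bounded set of values of $v$, the function $\sup_v|\lambda^v_\cC-\lambda^{v^*}_\cC|$ is integrable. Hence the product converges almost surely, uniformly on bounded sets. For random functions, $F_n\Rightarrow F$ will mean that $\EE\Psi(F_n)\to\EE\Psi(F)$ for every bounded measurable $\Psi$ which is Lipschitz for the uniform norm on some bounded set.

\begin{theorem}[Limit experiment]\label{thm:limit}
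Assume Hypotheses \ref{hyp1} and \ref{hyp2}, and let $\theta_n\to\theta^*$ satisfy \eqref{eq:seq}. There are random vectors $\Delta_n$ and deterministic positive definite matrices $\Gamma_n$, with $\Gamma_n$ and $\Gamma_n^{-1}$ bounded, such that, uniformly on bounded sets,
\begin{equation}\label{eq:exp}
\Lambda_n(h,v)=\exp\big(h^T\Delta_n-\tfrac12h^T\Gamma_nh\big)\,\Lambda_n(0,v)+o_P(1).
\end{equation}
This expansion can be differentiated twice in $h$. Moreover
$$\big(\Gamma_n^{-1/2}\Delta_n,\ \Lambda_n(0,\cdot)\big)\Rightarrow(\mathcal N,\Lambda),$$
where $\mathcal N$ is standard Gaussian and independent of $\Lambda$. If $\theta_n=\theta^*$ for all $n$, then $\Gamma_n$ converges.
\end{theorem}

Theorems \ref{thm:rate} and \ref{thm:limit} are proved in Appendices \ref{app:rate} and \ref{app:limit}.

\begin{corollary}\label{cor}
Under the same assumptions, $\sup_{|v|>R}\Lambda(v)\to0$ almost surely as $R\to\infty$, and the local coordinates $(\hat h_n,\hat v_n)$ of the MLE satisfy the following.
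\begin{itemize}
\item[(a)] $\Gamma_n^{1/2}\hat h_n\Rightarrow\mathcal N$, and $-\nabla_h^2\log L_n(\hat h_n,\hat v_n)=\Gamma_n+o_P(1)$.
\item[(b)] $2\log\big(L_n(\hat\theta_n)/L_n(\theta_n)\big)\Rightarrow|\mathcal N|^2+2\log\sup\Lambda$.
\item[(c)] For every relatively open set $\mathcal V$, $\limsup_n\PP(\hat v_n\in\mathcal V)\le\PP(\sup_{\mathcal V}\Lambda=\sup\Lambda)$.
\end{itemize}
No estimator improves on the rate of Theorem \ref{thm:rate} for a coordinate of $(h,v)$ along all sequences at distance $O(n^{-1/2})$ from $\theta_n$.
\end{corollary}

\begin{proof}
The first claim follows by passing to the limit in Theorem \ref{thm:rate} on the sets $R<|v|<R'$. So all suprema can be restricted to a large bounded set, up to an arbitrarily small probability. Since $\Lambda_n(\hat h_n,\hat v_n)\ge1$, the factor $\Lambda_n(0,\hat v_n)$ in \eqref{eq:exp} is bounded below in probability. Maximizing in $h$ gives $\hat h_n=\Gamma_n^{-1}\Delta_n+o_P(1)$, whence (a) and (b). The portmanteau theorem gives (c).

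A faster estimator would separate $\theta_n$ from every fixed local perturbation of that coordinate, so the likelihood ratio of the perturbation would tend to $0$. This is impossible, because the Gaussian factor is positive and $\Lambda(v)\to1$ almost surely as $v\to v^*$.
\end{proof}

Thus the usual standard errors for the autoregressive coefficients, computed with the sharp gates frozen at their estimates, are valid at every distance from the boundary. If all gates are smooth, Wilks' theorem holds even when the widths tend to $0$.

\section{NHMS-AR model with two regimes}\label{sec:two}

\subsection{Model and identifiability}

\begin{hypo}\label{hyp3}
We have $M=J=2$, $\Theta=\Phi\times\mathcal A\times(\RR\times[0,\infty))^2$ and
$$P_\theta(z)(x,2)=a_x^-+(a_x^+-a_x^-)\,G_{c_x,w_x}(z).$$
The levels are either free, with $\mathcal A=[0,1]^4$, or fixed, with $\{a_x^-,a_x^+\}=\{\pi_0,1-\pi_0\}$ for a known $\pi_0\in[0,1/2)$. The parameter $\theta^*$ satisfies Hypothesis \ref{hyp2}(i), and Hypothesis \ref{hyp2}(iii) for $z\in\{c_1^*,c_2^*\}$. If the levels are free, those of $\theta^*$ lie in $(0,1)$ and $a_x^{*-}\neq a_x^{*+}$. If $r=1$, then $w_1^*w_2^*=0$.
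\end{hypo}

These are the two parametrizations of \cite{AP}, completed by zero widths and by $\pi_0=0$. In the notation of that paper, $w_x=1/|\lambda_1^{(x)}|$ and $c_x=-\lambda_0^{(x)}/\lambda_1^{(x)}$. The SETAR models are the parameters with $a_x^-=0$, $a_x^+=1$, $w_1=w_2=0$ and $c_1=c_2$.

\begin{prop}\label{prop:ident}
Hypothesis \ref{hyp3} implies Hypothesis \ref{hyp2}.
\end{prop}

The proof is in Appendix \ref{app:ident}.

\begin{remark}
Some restriction is needed for $r=1$ away from the boundary. Take two regimes with equal variances and no autoregressive terms, and let $H=\alpha f_2/((1-\alpha)f_1)$ with $0<\alpha<1$. The probabilities of moving to regime $2$ given by $\alpha-\kappa H/(1+H)$ from regime $1$ and by $\alpha+\kappa/(1+H)$ from regime $2$ are logistic with free levels. Their average under the filter $(1,H)/(1+H)$ is $\alpha$. So for every small $\kappa>0$ the stationary observations are i.i.d.\ with the same law. This case must also be excluded from the identifiability statement in the preprint version of \cite{AP}.
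\end{remark}

\subsection{Infinite slopes of the MLE}

The next result, proved in Appendix \ref{app:inf}, shows that the boundary cannot be left out of the parameter space.

\begin{theorem}\label{thm:inf}
Assume Hypothesis \ref{hyp3}, and that either $c_1^*\ne c_2^*$ or $\theta^*$ is a SETAR model. Let $\theta_n\to\theta^*$ and $x\in\{1,2\}$. If $nw_{n,x}\to\infty$, then $\hat w_{n,x}/w_{n,x}\to1$ in probability. If $nw_{n,x}$ is bounded, then
$$\liminf_{n\to\infty}\PP\big(\text{every maximizer of $L_n$ has }w_x=0\big)>0 .$$
\end{theorem}

In the second case, with non-vanishing probability, the likelihood has no maximizer in the usual logistic parametrization.

It also follows that the parametric bootstrap is inconsistent for the width when $nw_{n,x}\to\omega\in(0,\infty)$. The law of $n(\hat w_{n,x}-w_{n,x})$ keeps positive mass near $-\omega$, whereas its bootstrap version is carried by $[0,\infty)$ whenever $\hat w_{n,x}=0$. See \cite{And} for this phenomenon at the boundary of a regular model.

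\section{Testing a threshold model against an NHMS-AR model}\label{sec:test}

\subsection{The limit experiment at a SETAR model}

Take Hypothesis \ref{hyp3} with $\pi_0=0$, and let $\Theta_0$ be the set of SETAR models. Let $\theta^*\in\Theta_0$ have threshold $c^*$, and suppose that the two gates are sharp and form one cluster.

Under $Q_{\cC,u}$, every regime other than $X_0$ is a function of the observed path, and $X_0=1+u_{X_{-1}}$. So $u$ affects the density of the path only through the factor $f_{X_0}(Y_0|\bar Y_{-1})$, and \eqref{eq:Lambda} takes the following form.

Let $(t_i)$ be a Poisson process on $\RR$ with rate $p^*(c^*)$. Let $(x_i,\bar y_i)$ be independent copies of $(X_{-1},\bar Y_{-1})$ given $Z_0=c^*$. We call $x_i$ the \emph{type} of the point and put $g_i(v)=G_{v_{x_i}}(t_i)$. Draw $y_i$ from $f_2(\cdot|\bar y_i)$ with probability $g_i(v^*)$, and from $f_1(\cdot|\bar y_i)$ otherwise. With $\eta_i=\log(f_2/f_1)(y_i|\bar y_i)$,
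\begin{equation}\label{eq:setar}
\Lambda(v)=\prod_i\frac{1-g_i(v)+g_i(v)e^{\eta_i}}{1-g_i(v^*)+g_i(v^*)e^{\eta_i}} .
\end{equation}

\subsection{The likelihood ratio test}

Define
$$T_n=2\log\frac{\sup_\Theta L_n}{\sup_{\Theta_0}L_n},\qquad T=2\log\frac{\sup_v\Lambda(v)}{\sup_\gamma\Lambda((\gamma,0),(\gamma,0))}.$$
Let $k_n$ be the $(1-\alpha)$-quantile of $T_n$ under the SETAR model with parameters $(\hat\phi_n,\hat c_{n,1})$, which can be computed by simulation. The test rejects $\Theta_0$ when $T_n>k_n$. Put $\varsigma_n=n(w_{n,1}+w_{n,2}+|c_{n,1}-c_{n,2}|)$.

\begin{theorem}\label{thm:test}
Assume Hypothesis \ref{hyp3} with $\pi_0=0$, and let $\theta_n\to\theta^*\in\Theta_0$.
\begin{itemize}
\item[(a)] If $\varsigma_n$ is bounded and \eqref{eq:seq} holds, then $T_n\Rightarrow T$.
\item[(b)] If $\theta_n\in\Theta_0$, the law of $T$ depends only on $\theta^*$, satisfies $0<\PP(T=0)<1$, and has no other atom. For $0<\alpha<\PP(T>0)$, the rejection probability tends to $\alpha$.
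\item[(c)] If $\varsigma_n\to\infty$, the power tends to $1$. If $\varsigma_n$ is bounded, no test of asymptotic level less than $1$ has power tending to $1$.
\end{itemize}
The test is also consistent against every fixed alternative satisfying Hypothesis \ref{hyp3}.
\end{theorem}

The proof is in Appendix \ref{app:test}. For the lynx series, the AIC values reported in \cite{AP} correspond to $T_n=8.50$, with three extra parameters. This exceeds the $5\%$ critical value $7.81$ of the $\chi^2_3$ law, but Theorem \ref{thm:test} shows that this law is the wrong reference. The comparison should be made with $k_n$, which we have not computed.

\section{Conclusions}

Markov-switching and threshold autoregressions can be treated by a single likelihood theory, in which each transition is governed by the product $nw$. When it is large, inference is Gaussian. When it is bounded, inference rests on a Poisson number of observations close to the threshold. We have assumed Gaussian regimes, a known number of regimes and a scalar switching variable. Multivariate switching variables are not covered, nor are free levels whose true value is $0$ or $1$.

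\appendix

\section{Preliminary estimates}\label{app:pre}

The letters $C$ and $\kappa$ denote positive constants independent of $n$. For a measure, $|\cdot|$ is the total variation norm. We use auxiliary models in which the gates, or the matrix $P_\theta(\cdot)$, are replaced by arbitrary measurable ones. In all of them $Y_k$ has a bounded conditional density given the past. Hence, for $\varphi\ge0$,
\begin{equation}\label{eq:prod}
\EE\prod_{r<k\le m}(1+\varphi(Z_k))\le\exp\Big(Cm\int\varphi\Big).
\end{equation}
A model is \emph{admissible} if $(\phi,a)$ lies in a small fixed neighbourhood of $(\phi^*,a^*)$; its gates are arbitrary. By Hypothesis \ref{hyp2}(i), there is then $\varrho<1$ such that, for the contracting norm,
\begin{equation}\label{eq:contr}
\|\bar Y_k\|\le\varrho^k\|\bar y_0\|+C\sum_{i\le k}\varrho^{k-i}(1+|\epsilon_i|).
\end{equation}
We will use twice the following elementary fact.

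\medskip\noindent
(F) If two finite measures on a product space differ by $\varepsilon$ in total variation, their conditional laws of one coordinate given the other differ by at most $2\varepsilon$ in $L^1$ of either measure.

\subsection{Properties of the Markov chain}

\begin{lemma}\label{lem:erg}
For admissible models with $\int_I|P-P_{\theta^*}|$ small enough, $(X_k,\bar Y_k)$ has a unique stationary law. Its law at time $k$ is within $C(1+|\bar y_0|)e^{-\kappa k}$ of it in total variation, uniformly in the model.
\end{lemma}

\begin{proof}
Choose $k$ such that the entries of $(\int_IP)^{k-s}$ are bounded below. If $|\bar y_0|\le R$ and $y_1^k\in I^k$, the Gaussian factors in the density of the path are bounded below. Integrating out $y_1^{k-s}$, we see that the law of $(X_k,\bar Y_k)$ dominates
$$\kappa_R\,\big[\ind^TP(y_{k-s+1})\cdots P(y_{k-r})\big](x)\,\ind_{I^s}(\bar y_k)\,d\bar y_k .$$
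This measure does not depend on the starting point, and its mass is bounded below. Also \eqref{eq:contr} gives a geometric drift. By Harris' theorem \cite{HM}, a geometric drift and a minorization on a large level set imply the stated bound, with constants depending only on theirs.
\end{proof}

\subsection{Derivatives of the likelihood}

Consider an admissible model in which some specified gates are logistic, with $1/n\le w_j\le C$. Let $\tau$ be the largest of their values $1/(nw_j)$, or $0$ if there is none. Let $\partial^\alpha$ be a partial derivative in $\phi$, $a$ and the $(c_j,w_j)$ of these gates. Each differentiation in $(\phi,a)$ is scaled by $n^{-1/2}$, and each one in $(c_j,w_j)$ by the constant $\sqrt{w_j/n}$.

\begin{lemma}\label{lem:der}
Let $L$ be the density of the complete data up to time $m\le n$, or of a part of them. The law of $X_0$ is fixed. For $|\alpha|\ge1$ and $p<\infty$,
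$$\|\partial^\alpha L/L\|_p\le C(1+|\bar y_0|)^C\,(m/n+\tau)^{\min(|\alpha|,2)/2}.$$
\end{lemma}

\begin{proof}
For partial data, $\partial^\alpha L/L$ is a conditional expectation of the same quantity for complete data. The latter is a polynomial in the derivatives of $\log L=\sum_kl_k$, where $l_k$ is the log-density of step $k$. So it suffices to bound $\|\sum_k\partial l_k\|_p^2$, and $\|\sum_k\partial^\alpha l_k\|_p$ for $|\alpha|\ge2$, by $C(1+|\bar y_0|)^C(m/n+\tau)$. The first derivatives are martingale differences. We use the inequality \cite{Bur}
$$\EE\Big|\sum D_k\Big|^p\le C_p\,\EE\Big(\sum\EE[D_k^2|\text{past}]\Big)^{p/2}+C_p\sum\EE|D_k|^p\qquad(p\ge2)$$
for martingale differences $D_k$.

For derivatives in $(\phi,a)$, \eqref{eq:contr} gives $\|\partial^\alpha l_k\|_p\le C(1+|\bar y_0|)^Cn^{-|\alpha|/2}$, which is enough.

A gate contributes $U_{k,j}t_k-\log(1+e^{t_k})$ to $l_k$, where $t_k=(Z_k-c)/w$. We have $|\partial^\alpha t_k|\le C(nw)^{-|\alpha|/2}(1+|t_k|)$. The conditional moments of $|U_{k,j}-G_{0,1}(t_k)|$ and the derivatives of $G_{0,1}$ at $t_k$ are $O(e^{-|t_k|})$. Hence, for $p\ge1$,
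$$\EE\big[|\partial^\alpha l_k|^p\,\big|\,\text{past}\big]\le C(nw)^{-p|\alpha|/2}e^{-|t_k|/2}.$$
By \eqref{eq:prod}, $V=\sum_{k\le m}e^{-|t_k|/2}$ satisfies $\EE e^V\le Ce^{Cmw}$, so $\|V\|_p\le C(mw+1)$. Apply the martingale inequality to the centred terms and add the conditional means. Both quantities are then at most $C(mw+1)/(nw)$.
\end{proof}

\subsection{Forgetting without a lower bound on the transitions}

Write $Y$ for the whole observed path, $\xi_k=(U_k,X_k)$ and $\xi_0=X_0$. Set
$$\pi_k=\PP(\xi_k\in\cdot\,|Y),\qquad\pi_k^m=\PP(\xi_k\in\cdot\,|Y,X_{k-m},X_{k+m}),$$
omitting indices outside the observation period. By the Markov property, $\pi_k^m$ involves only the observations from $\bar Y_{k-m}$ to $Y_{k+m}$. It is unchanged if we also condition on the $\xi_i$ with $i\le k-m$. The chain rule therefore gives, for $Y$-measurable times $k_i$ more than $m$ apart,
\begin{equation}\label{eq:fact}
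\Big|\PP\big((\xi_{k_i})_i\in\cdot\,|Y\big)-\bigotimes_i\pi_{k_i}\Big|\le\sum_i\EE\big[|\pi_{k_i}^m-\pi_{k_i}|\,\big|\,Y\big].
\end{equation}

\begin{lemma}\label{lem:forget}
There is $\varepsilon_m\to0$ such that, for all admissible models and all $k$ and $n$, we have $\EE|\pi_k^m-\pi_k|\le\varepsilon_m$. The same bound holds conditionally on $Z_k=z$, for $z\in I$ and $k>r$. It also holds for the two-sided stationary chain so conditioned, with any prescribed gate values at time $k$.
\end{lemma}

\begin{proof}
Start the chain from any $\bar y_0$ and any law of $X_0$; the gates may depend on time. Put
\begin{align*}
\delta_l&=\big|\PP(X_0\in\cdot\,|X_l,Y_1^{l-1})-\PP(X_0\in\cdot\,|Y_1^{l-1})\big|,\\
D_l&=\PP(X_l\in\cdot\,|X_0,Y_1^{l-1})-\PP(X_l\in\cdot\,|Y_1^{l-1}).
\end{align*}
By symmetry, $\EE\delta_l=\EE|D_l|$. The mutual informations of $X_0$ and $Y_l$ given $Y_1^{l-1}$ add up to at most $\log M$. By Pinsker's inequality,
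$$\sum_l\EE\Big\|\sum_xD_l(x)f_x(\cdot|\bar Y_{l-1})\Big\|_{L^1}^2\le2\log M .$$
Suppose that $|\bar Y_{l-1}|\le R$ and that the $M$ pairs (mean, standard deviation) are $\eta$-separated. Since distinct Gaussian densities are linearly independent, the norm above is then at least $\kappa_{R,\eta}|D_l|$. For $l>s$ the vector $\bar Y_{l-1}$ has a bounded density. By \eqref{eq:contr} and Hypothesis \ref{hyp2}(iii), the supposition fails with probability at most $C(1+|\bar y_0|)/R+o(1)$, uniformly as $\eta\to0$ for fixed $R$. Hence, for some $\varepsilon'_m\to0$,
\begin{equation}\label{eq:ces}
\frac1m\sum_{l\le m}\EE\delta_l\le\varepsilon'_m(1+|\bar y_0|).
\end{equation}
The first law in $\delta_l$ is unchanged if we also condition on $Y$ and $(\xi_i)_{i>l}$. So, if $\zeta$ is a function of $X_l$ and $(\xi_i)_{i>l}$, the law of $(X_0,\zeta)$ given $Y$ is within $2\EE[\delta_l|Y]$ of the product of its marginals.

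Apply this with time origin $k-m$, conditionally on the observations up to that time, with $\zeta=\xi_k$, and average over the times $l\le k-r$. This bounds the mean effect on $\pi_k$ of revealing $X_{k-m}$. Apply it again with origin $k$, conditionally on $X_{k-m}$ and the observations up to $k$, with $\zeta=X_{k+m}$. Given $Y$ and $X_k$, the variables $U_k$ and $X_{k+m}$ are independent, so this bounds the further effect of revealing $X_{k+m}$.

Conditioning on $Z_k=z\in I$ multiplies the law of the past up to $X_{k-r}$ by a bounded density, and leaves the mean of $|\bar Y_k|$ bounded. The variables $\delta_l$ of the first application depend only on that past, and the second application is conditional on $Z_k$. So both bounds persist. The argument does not use finiteness of the observation period.
\end{proof}

\subsection{Separation of the observed laws}

\begin{lemma}\label{lem:sep}
There is an integer $N$ such that, for each $R_0$, the following holds with some $\kappa>0$ for all $\theta'$ close enough to $\theta^*$. Let $p'$ be the density of $Y_1^N$ under $\theta'$. Let $p$ be its density for any $\phi\in\Phi$ and any measurable transition matrix $P(\cdot)$. Both chains start from the same $\bar y_0$, with $|\bar y_0|\le R_0$, and from arbitrary laws of $X_0$. Then
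$$H^2:=\int(\sqrt p-\sqrt{p'})^2\ge\kappa\,\mathsf D^2,\qquad\mathsf D^2:=|\phi-\phi'|^2+\int_I|P-P_{\theta'}|^2 .$$
\end{lemma}

\begin{proof}
Take $N=k+1$ with $k>s$ large. Condition (v) passes to larger $k$ by fixing the first observations. Suppose that $H=o(\mathsf D)$ along a sequence with $\theta'\to\theta^*$. We may assume that $\bar y_0$, $\phi$ and the law of $X_1^r$ under $\theta'$ converge.

Let $\alpha_i(x)$ be the joint density of $(Y_1^{i-1},X_i=x)$ in the first model, and $\alpha_i'(x)$ in the second. Then $\alpha'_k$ converges boundedly almost everywhere to some $\alpha_k^*$. By (ii), no $\alpha_k^*(x)$ vanishes almost everywhere. The densities are bounded, so
\begin{equation}\label{eq:L2}
\int\Big(\sum_x\alpha_i(x)f_x(y_i|\bar y_{i-1})-\sum_x\alpha'_i(x)f'_x(y_i|\bar y_{i-1})\Big)^2dy_1^i\le CH^2\qquad(i\le N).
\end{equation}

As $H\to0$, for almost every $y_1^{k-1}$ the function $\sum_x\alpha^*_k(x)f_x^*$ is a mixture of the densities of $\lim\phi$. By identifiability of Gaussian mixtures, each regime of $\phi^*$ agrees with a regime of $\lim\phi$ on a set of $\bar y$ of positive measure, hence everywhere. By (i), $\phi\to\phi^*$.

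Let $O$ be the open set of $\bar y$ at which the $M$ densities $f_x^*(\cdot|\bar y)$ are distinct. Let $\mu_x(\bar y)$ be the pair (mean, standard deviation) of regime $x$. On $O$, these densities and their derivatives in $\mu_x$ are linearly independent. Writing $f_x-f_x'$ as an integral of derivatives, we get, uniformly on compact subsets of $O$ and far enough along the sequence,
$$\Big\|\sum_x\alpha(x)f_x-\sum_x\alpha'(x)f_x'\Big\|_{L^2}\ge\kappa\Big(|\alpha-\alpha'|+\sum_x\alpha'(x)|\mu_x-\mu'_x|\Big).$$
With \eqref{eq:L2} and the convergence of $\alpha'_k$, this yields $|\phi-\phi'|\le CH$. It also yields $\int\psi|\alpha_i-\alpha_i'|^2\le CH^2$ for $i=k,k+1$, for every continuous $\psi(y_1^k)\ge0$ with compact support in $\{\bar y_{k-1},\bar y_k\in O\}$.

Now $\alpha_{k+1}=\eta P(y_{k+1-r})$, where $\eta$ is the row vector $(\alpha_k(x)f_x(y_k|\bar y_{k-1}))_x$. Therefore
$$\int\psi\,\big|\eta'\,(P-P_{\theta'})(y_{k+1-r})\big|^2\,dy_1^k\le CH^2 .$$
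The vector $\eta'$ involves $P_{\theta'}$ only at the $y_i$ with $i\le k-r$. So the matrices $\int_{\{y_{k+1-r}=z\}}\psi\,\eta'^T\eta'$ converge, uniformly in $z\in I$, to a continuous limit. If this limit is positive definite for some $\psi$, then $\mathsf D\le CH$, a contradiction.

By (iii), almost every point of each hyperplane $\{y_{k+1-r}=z\}$, $z\in I$, satisfies $\bar y_{k-1},\bar y_k\in O$. Increasing $\psi$ and using compactness of $I$, it suffices to show that the coordinates of $\eta^*=\lim\eta'$ are linearly independent on each such hyperplane. For $r=1$ this is (v). For $r\ge2$, the variable $y_k$ is free and the $f_x^*(\cdot|\bar y_{k-1})$ are linearly independent. Moreover, no $\alpha_k^*(x)$ vanishes almost everywhere on the hyperplane, because its positivity depends only on $y_1^{k-r}$.
\end{proof}

\section{Rates: proof of Theorem \ref{thm:rate}}\label{app:rate}

We may take $X_0$ uniform, since this changes probabilities by a factor of at most $M$. Write $L'=L_n(\theta_n)$. Let $\Omega_n$ be the event that $|\bar Y_{iN}|\le R_0$ for at least half of the indices $0\le i<\lfloor n/N\rfloor$. By \eqref{eq:contr} and Markov's inequality, $\PP(\Omega_n^c)\le C/R_0$. Fix a large $R_0$.

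Let $\tilde L$ be the likelihood of any model as in Lemma \ref{lem:sep}. Divide $\sqrt{\tilde L/L'}$ by the product of the conditional Hellinger affinities of the successive blocks of length $N$. The result has mean at most one, so the lemma gives $\int_{\Omega_n}\sqrt{\tilde LL'}\le e^{-\kappa n\mathsf D^2}$. By H\"older's inequality, for any $F\ge0$,
\begin{equation}\label{eq:aff}
\int_{\Omega_n}\sqrt{\tilde LL'}\,F\le\Big(\int_{\Omega_n}L'^{2/3}\tilde L^{1/3}\Big)^{3/4}\Big(\int\tilde LF^4\Big)^{1/4}\le e^{-\kappa n\mathsf D^2/2}\Big(\int\tilde LF^4\Big)^{1/4}.
\end{equation}
For $Q\subset\Theta$, the probability that $\Omega_n$ occurs and $\sup_QL_n\ge\varepsilon L'$ is at most $\varepsilon^{-1/2}\int_{\Omega_n}\sup_Q\sqrt{L_nL'}$. Fix a small $\varepsilon_0>0$.

\medskip\noindent\emph{Parameters with $d(\theta,\theta_n)\ge\varepsilon_0$.}
By \eqref{eq:contr} we may restrict all integrals to $\max_k|Y_k|\le\log n$. Rounding $\phi$ to an $n^{-2}$-net of $\Phi$ then changes $\log L_n$ by $o(1)$.

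Divide $[-\log n,\log n]$ into equal intervals of length about $n^{-1/2}$. On each, round the supremum of each entry of $P_\theta$ up to a multiple of $n^{-1/2}$. This produces one of $e^{o(n)}$ step matrices. Let $1+\varphi$ be its largest row sum. Divide it by $1+\varphi$ and increase its first column to get a stochastic matrix $\tilde P$. Then $P_\theta\le(1+\varphi)\tilde P$ and $|\tilde P-P_\theta|\le C\varphi$. The entries of $P_\theta$ have variation at most $J$, so $\varphi$ is bounded and $\int\varphi=o(1)$.

Thus $L_n(\theta)\le2W\tilde L$, with $W=\prod_k(1+\varphi(Z_k))$. By (iv), $\mathsf D$ is bounded below. By \eqref{eq:prod}, $\int\tilde LW^2=e^{o(n)}$. Summing \eqref{eq:aff}, with $F=\sqrt W$, over the $e^{o(n)}$ choices gives a total tending to $0$.

\medskip\noindent\emph{Parameters with $R/\sqrt n\le d(\theta,\theta_n)<\varepsilon_0$.}
Cut the space of $(\phi,a)$ into cubes of side $n^{-1/2}$. Cut each half-plane $(c_j,w_j)$ into layers $i^2\le nw_j\le(i+1)^2$, $i\ge0$, and cut layer $i$ into rectangles of width $(i+1)/n$. Call the products of these pieces \emph{cells}. By \eqref{eq:dist}, cells have diameter at most $C/\sqrt n$.

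The ball of radius $\rho/\sqrt n$ around $\theta_n$, $\rho\ge1$, meets at most $C\rho^C$ cells. Indeed, with $i_n=\sqrt{nw_{n,j}}$, its points satisfy $n(|c_j-c_{n,j}|+|w_j-w_{n,j}|)\le C(\rho i_n+\rho^2)$. This allows $O(\rho)$ layers and $O(\rho^2)$ rectangles in each.

Let $Q$ be a cell at distance $\rho/\sqrt n$ from $\theta_n$, with $\rho$ large. For a gate in layer $0$, let $\underline g$ and $\bar g$ be its pointwise infimum and supremum over the rectangle. Put $\varphi_j=\bar g-\underline g$ and $\tilde g=\bar g/(1+\varphi_j)$. Then $\int\varphi_j\le C/n$, and every gate $g$ of the rectangle satisfies
$$g\le(1+\varphi_j)\tilde g,\qquad1-g\le(1+\varphi_j)(1-\tilde g),\qquad|g-\tilde g|\le\varphi_j .$$
So on $Q$ we have $L_n(\theta)\le W\tilde L(\vartheta)$. Here $W=\prod_{k,j}(1+\varphi_j(Z_k))$, the model $\tilde L$ uses the gates $\tilde g$, and $\vartheta$ denotes the remaining coordinates. With the scaling of Lemma \ref{lem:der}, $\vartheta$ ranges over a box with sides of order one.

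On such a box, the supremum of a function is at most a constant times the sum of the $L^1$ norms of its derivatives of order at most $\dim\vartheta$. Therefore
$$\sup_\vartheta\sqrt{\tilde L(\vartheta)}\le\int\sqrt{\tilde L(\vartheta)}\,V(\vartheta)\,d\vartheta,$$
where $V$ is bounded by a polynomial in the $|\partial^\alpha\tilde L/\tilde L|$. By Lemma \ref{lem:der} and \eqref{eq:prod}, $V$ and $W$ have bounded moments under $\tilde L(\vartheta)$. By (iv), $n\mathsf D^2\ge\kappa\rho^2$. So \eqref{eq:aff} gives $\int_{\Omega_n}\sup_Q\sqrt{L_nL'}\le Ce^{-\kappa\rho^2}$. The sum over cells tends to $0$ as $R\to\infty$, uniformly in $n$. Letting $R_0\to\infty$ proves the first assertion, and the rates follow from \eqref{eq:dist}.

\medskip\noindent\emph{Existence.}
With probability tending to one, a maximizing sequence stays in a small compact neighbourhood of $\theta^*$. Along a subsequence, the parameter and all the gate values at $Z_1,\dots,Z_n$ converge. The limit values are those of the limit parameter, except possibly when $w_j=0$ and $c_j=Z_k$ for some $k$. The likelihood is affine in each gate value, and the $Z_k$ near the $c_j^*$ are almost surely distinct. Moving such a $c_j$ slightly to the left or to the right therefore yields a maximizer.\qed

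\section{Limit experiment: proof of Theorem \ref{thm:limit}}\label{app:limit}

Let $\PP_{h,v}$ be the law of the complete data with $X_0$ uniform. We prove the result under $\PP_{0,v_n}(\cdot|X_0=x)$ for each $x$. Fix $R>|v^*|$. Suprema in $v$ are taken over the box $|\gamma_j|\le R$, $0\le\omega_j\le R$. Let $v^0$ be the point with $\gamma_j=0$ and $\omega_j=R$ for all sharp $j$.

\subsection{Contiguity}

For $v=v_n$ or $v=v^0$, the laws $\PP_{h,v}$ with different $h$ are mutually contiguous, also given $X_0$, because their relative entropies are bounded. Indeed, at step $k$ the parameters $(\phi,a)$ contribute at most $C(1+|\bar Y_{k-1}|^2)/n$. A smooth gate contributes at most $C(nw)^{-1}e^{-|t_k|/2}$, in the notation of the proof of Lemma \ref{lem:der}.

For a sharp gate $j\in\cC$, put $t_{k,j}=n(Z_k-c_{n,\cC})$. Let $\rho_{k,j}(v)$ be the ratio of the conditional probabilities of the realized $U_{k,j}$ under $v$ and under $v^0$. Then
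\begin{equation}\label{eq:F}
F_n^h(v):=\frac{L_n(h,v)}{L_n(h,v^0)}=\EE_{h,v^0}\Big[\prod_{k,j}\rho_{k,j}(v)\,\Big|\,Y\Big].
\end{equation}
Comparing logistic tails gives $\rho_{k,j}\le6$. It also shows that the conditional mean of $\sup_v|\rho_{k,j}-1|$ under $v^0$ is at most $Ce^{-|t_{k,j}|/R}$. Put
$$W_K=\prod_{(k,j):\,|t_{k,j}|\ge K}\big(1+\sup_v|\rho_{k,j}(v)-1|\big).$$
The factor of $W_K^p$ at time $k$ has conditional mean $1+\varphi(Z_k)$, where $\int\varphi\le C_pe^{-K/R}/n$. Weighting the law by this factor divided by its mean only changes the gates, so \eqref{eq:prod} applies. The first $r$ factors tend to $1$ by our assumption on $\bar y_0$. Hence
\begin{equation}\label{eq:W}
\EE_{h,v^0}W_K^p\le\exp(C_pe^{-K/R})+o(1).
\end{equation}
In particular, $\PP_{h,v_n}\le W_0\PP_{h,v^0}$ is contiguous to every $\PP_{h',v^0}$.

\subsection{The Gaussian part}\label{sub:gauss}

Here $v=v_n$, and $\tau\to0$. Let $n_i=\lfloor in/B\rfloor$ for $0\le i\le B$. Let $L^{(i)}(h)$ be the conditional density of $(Y_{n_{i-1}+1}^{n_i},X_{n_i})$ given $(X_{n_{i-1}},\bar Y_{n_{i-1}})$. Then
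\begin{equation}\label{eq:reveal}
\prod_{i=1}^B\frac{L^{(i)}(h)}{L^{(i)}(0)}=\Lambda_n(h,v_n)\,\frac{\PP_{h,v_n}(X_{n_0},\dots,X_{n_B}|Y)}{\PP_{0,v_n}(X_{n_0},\dots,X_{n_B}|Y)} .
\end{equation}
For fixed $B$, the last fraction tends to $1$ in probability. By \eqref{eq:fact}, Lemma \ref{lem:forget} and contiguity, it suffices to see that, for fixed $m$, the laws $\pi_{n_i}^m$ computed with $h$ and with $0$ differ by $o_P(1)$. By Lemma \ref{lem:der}, the laws of $2m$ steps from a common starting point differ by $o(1)$ in total variation, so this follows from (F).

By a diagonal argument, choose $B=B_n\to\infty$ so slowly that the fraction still tends to $1$ for every rational $h$, and that $B\tau\le1$ and $B\le\log n$. Put
$$S_i=\nabla_h\log L^{(i)}(0),\qquad\Delta_n=\sum_iS_i,\qquad\zeta_i=\sqrt{L^{(i)}(h)/L^{(i)}(0)}-1 .$$
Let $\Gamma_n$ be the sum of the matrices $\EE S_iS_i^T$ computed with a stationary starting point. Lemma \ref{lem:der} and Taylor's formula for $\sqrt{L^{(i)}}$ give
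$$\EE|S_i|^4\le CB^{-2},\qquad\EE\big(\zeta_i-\tfrac12h^TS_i\big)^2\le CB^{-2},\qquad|\Gamma_n|\le C .$$

The $S_i$ are martingale differences. The conditional covariance of $S_i$ is a function of the starting point of block $i$, with $L^2$ norm $O(1/B)$. By Lemma \ref{lem:erg}, the starting points other than the first are jointly within $o(1)$ in total variation of independent stationary ones. So the sum of the conditional covariances is $\Gamma_n+o_P(1)$, and so is $\sum S_iS_i^T$. The martingale central limit theorem \cite{HH} gives $\Delta_n\Rightarrow N(0,\Gamma)$ along any subsequence on which $\Gamma_n\to\Gamma$.

We finish with the usual square-root expansion, as in \cite{Swe}. The support of $L^{(i)}(h)$ does not depend on $h$, so $\EE[\zeta_i|\text{past}]=-\frac12\EE[\zeta_i^2|\text{past}]$. Both $\sum\zeta_i^2$ and $\sum\EE[\zeta_i^2|\text{past}]$ equal $\frac14h^T\Gamma_nh+o_P(1)$, and $\max|\zeta_i|\to0$ in probability. Thus, for rational $h$,
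\begin{equation}\label{eq:lan}
\log\Lambda_n(h,v_n)=2\sum\zeta_i-\sum\zeta_i^2+o_P(1)=h^T\Delta_n-\tfrac12h^T\Gamma_nh+o_P(1).
\end{equation}

If $\theta_n=\theta^*$, the conditional Fisher information of a block with stationary starting point is subadditive in its length, because revealing an intermediate regime increases information. Divided by the length, it therefore converges, and so does $\Gamma_n$.

\subsection{The Poisson part}\label{sub:poisson}

Fix $K$ and $m>r$. A \emph{visit} is a time $k$ such that $t=n(Z_k-c_{n,\cC})\in(-K,K)$ for some cluster $\cC$. Its \emph{record} consists of $\cC$, $t$ and the complete trajectory from $(X_{k-m},\bar Y_{k-m})$ to time $k+m$, with $Y_{k-r}$ left out.

Let $v$ be $v_n$ or $v^0$, with limit $\bar v$. Let $\mu_n$ be $n$ times the sub-probability law of the record at a fixed time, under the stationary version of $\PP_{h,v}$. Let $\mu^{\bar v}$ be the measure on records induced by
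$$p^*(c_\cC)\,dt\,\sum_ub(g_\cC^{\bar v}(t),u)\,Q_{\cC,u}.$$
We claim that $|\mu_n-\mu^{\bar v}|\to0$. The transition densities converge almost everywhere to those of $\theta^*$. By Scheff\'e's lemma and Lemma \ref{lem:erg}, the stationary laws converge in total variation. At the visit itself, the gate values converge to $g^{\bar v}_\cC(t)$ for almost every $t$, by \eqref{eq:seq}. The total masses converge, and Scheff\'e's lemma proves the claim.

Next we use the block method, as in \cite{CK}. Cut time into stretches of length $\lfloor\sqrt n\rfloor$, each preceded and followed by a gap of length $\lfloor n^{1/4}\rfloor$. Since the conditional densities are bounded, a visit outside the stretches, or two visits in one stretch, has probability $o(1)$. By Lemma \ref{lem:erg}, the stretches, extended by $m$ on each side, are jointly within $o(1)$ of independent stationary copies. Consequently, under $\PP_{h,v}(\cdot|X_0=x)$, the process of records converges in total variation to a Poisson process with intensity $\mu^{\bar v}$. This limit depends neither on $h$ nor on $x$.

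We now evaluate \eqref{eq:F} under $\PP_{h,v^0}$. Let $\bar\pi^m$ be the conditional law of $U_0$ under $\mu^{v^0}$, given $\cC$, $t$, the observations in the record and $X_{\pm m}$. We make three approximations, each uniform in $v$.
\begin{itemize}
\item Dropping the factors with $|t_{k,j}|\ge K$ changes the product by at most $W_0(W_K-1)$. By \eqref{eq:W}, this is small in $L^1$ for large $K$.
\item By Lemma \ref{lem:forget}, the expected sum of $|\pi_k^m-\pi_k|$ over the visits is at most $CK\varepsilon_m$. The visits are far apart and their number is tight. By \eqref{eq:fact}, we may treat the $U_k$ at the visits as independent with the laws given by $\pi_k^m$.
\item By (F) and the convergence of $\mu_n$, these laws differ from $\bar\pi^m$, evaluated at the records, by $o_P(1)$.
\end{itemize}
Let $\rho(t,u;v)=b(g_\cC^v(t),u)/b(g_\cC^{v^0}(t),u)$, with the common factors $j\notin\cC$ cancelled. We have shown that
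\begin{equation}\label{eq:approx}
\sup_v\Big|F_n^h(v)-\prod_{\text{visits}}\sum_u\bar\pi^m(u)\,\rho(t,u;v)\Big|\longrightarrow0
\end{equation}
in probability, as $n$, then $m$, then $K$ tend to infinity. By contiguity this also holds under every $\PP_{h',v_n}(\cdot|X_0=x)$. The product does not involve $h$, so $\sup_v|F_n^h-F_n^0|=o_P(1)$.

As $n\to\infty$, the product converges in law to the same product over the Poisson process with intensity $\mu^{v^*}$, the underlying points converging in total variation. By Lemma \ref{lem:forget}, as $m\to\infty$,
$$\bar\pi^m(u)\longrightarrow\frac{p^*(c_\cC)\,b(g_\cC^{v^0}(t),u)\,q_{\cC,u}(\mathbf y)}{\lambda_\cC^{v^0}(t,\mathbf y)}$$
in $L^1$ of the intensity for $v^0$ on $|t|<K$. The intensity for $v^*$ is at most $6^J$ times that one. Each factor therefore tends to $\lambda_\cC^v/\lambda_\cC^{v^0}$, uniformly in $v$. Letting $K\to\infty$, we get
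$$F_n^0\Rightarrow F,\qquad F(v)=\prod_\cC\prod_{\Pi_\cC}\lambda_\cC^v/\lambda_\cC^{v^0}.$$
Almost surely $F(v^*)>0$, and $F$ is continuous at $v^*$ because no point lies at a $\gamma_j^*$. Finally,
$$\Lambda_n(h,v)=\Lambda_n(h,v_n)\,F_n^h(v)/F_n^h(v_n).$$
With \eqref{eq:lan}, this proves \eqref{eq:exp} for rational $h$, uniformly in $v$. It also proves that $\Lambda_n(0,\cdot)\Rightarrow\Lambda$ under every $\PP_{h,v_n}(\cdot|X_0=x)$. For later use, note that the test function $\Psi$ may in addition depend, in any measurable way, on the positions $t$ of the visits.

\subsection{Uniformity and independence}

Let $L^c$ denote the density of the complete data. Then $|\partial_h^\alpha L_n(h,v)|$ is at most the sum, over the hidden variables, of $W_0|\partial_h^\alpha L^c(h,v^0)|$. Bound the supremum over a box of $h$ by integrals of derivatives, as in Appendix \ref{app:rate}. Lemma \ref{lem:der}, \eqref{eq:W} and the Cauchy--Schwarz inequality then give
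$$\EE_{0,v_n}\sup_{h,v}|\partial_h^\alpha\Lambda_n(h,v)|\le C_\alpha .$$
So \eqref{eq:exp} holds uniformly in $h$, and by interpolation so do its first two derivatives.

Suppose that $\Gamma_n\to\Gamma$ along a subsequence. If $\Gamma h=0$ with $h\ne0$, then $\Lambda_n(th,v_n)\to1$ for every $t$, which contradicts Theorem \ref{thm:rate}. Hence $\Gamma_n^{-1}$ is bounded for large $n$.

Let $\Psi$ be a test function, and let $(\Delta,\Psi_\infty)$ be a limit in law of $(\Delta_n,\Psi(\Lambda_n(0,\cdot)))$ along a further subsequence. The left side of \eqref{eq:reveal} is a likelihood ratio given $X_0=x$, and is uniformly integrable by contiguity. The limit law of $\Lambda_n(0,\cdot)$ is the same under every $h$. So, for all rational $h$,
$$\EE\big[e^{h^T\Delta-h^T\Gamma h/2}\,\Psi_\infty\big]=\EE\Psi(\Lambda).$$
Uniqueness of Laplace transforms gives $\EE[\Psi_\infty|\Delta]=\EE\Psi(\Lambda)$. A partition of unity in $\Delta$ now yields the joint convergence, with independent limits.\qed

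\section{Identifiability for two regimes: proof of Proposition \ref{prop:ident}}\label{app:ident}

Take for $I$ a small neighbourhood of $\{c_1^*,c_2^*\}$. Then (iii) holds, and all entries of $\int_IP_{\theta^*}$ are positive, which gives (ii).

For (iv), consider one row, $p=a^-+(a^+-a^-)g$ with $g=G_{c,w}$. Any limit in $L^2(I)$ of such functions is constant or of the same form. The function $p$ of $\theta^*$ is not constant, and its restriction to $I$ determines its four parameters: by analyticity if $w^*>0$, and directly if $w^*=0$. So it suffices to consider sequences with $\theta,\theta'\to\theta^*$.

If $w^*>0$, the partial derivatives of $p$ span the same space as $1-g$, $g$, $\dot g$ and $z\dot g$, where $\dot g=dg/dz$. These are linearly independent on $I$, and the bound follows. If $w^*=0$, write
$$p-p'=(a^--a'^-)(1-g)+(a^+-a'^+)g+(a'^+-a'^-)(g-g').$$
For $|z-c^*|>\varepsilon$ we have $|g-g'|\le C_\varepsilon\delta e^{-|z|}$, while $\|g-g'\|_{L^2(\RR)}/\delta\to\infty$ by \eqref{eq:dist}. Thus $(g-g')/\|g-g'\|_{L^2(\RR)}$ concentrates at $c^*$. The Gram matrix on $I$ of this function, $1-g$ and $g$ tends to a positive diagonal matrix. This proves (iv).

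For (v), let $r=1$, let $k$ be large, and let $c$ be the location of a gate of $\theta^*$ with zero width. With the notation of Lemma \ref{lem:sep}, suppose that
\begin{equation}\label{eq:dep}
\sum_xe_x\,\alpha_k(x)f_x(z|\bar y_{k-1})=0\qquad\text{for almost every }y_1^{k-1}.
\end{equation}
Fix $y_1^{k-2}$ and write $y=y_{k-1}$. Then $\alpha_k=(\alpha_{k-1}(x)f_x(y|\bar y_{k-2}))_x\,P_{\theta^*}(y)$. On the two sides of $c$, the matrix $P_{\theta^*}$ agrees locally with two real-analytic matrices on $\RR$. Their difference has constant rows $j_x(-1,1)$, with $(j_1,j_2)\neq0$. Continue \eqref{eq:dep} analytically from each side and subtract. For all $y$,
$$\Big(\sum_xj_x\alpha_{k-1}(x)f_x(y|\bar y_{k-2})\Big)\big(e_2f_2(z|\bar y_{k-1})-e_1f_1(z|\bar y_{k-1})\big)=0 .$$
On a set of $y_1^{k-2}$ of positive measure, the first factor is not identically zero, because the regimes are distinct and both have positive probability. There the second factor vanishes for all $y$. Then \eqref{eq:dep} reads $e_1f_1(z|\bar y_{k-1})(\alpha_k(1)+\alpha_k(2))=0$, so $e_1=e_2=0$.\qed

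\section{Infinite slopes: proof of Theorem \ref{thm:inf}}\label{app:inf}

The first assertion follows from \eqref{eq:rate}. For the second, we may assume \eqref{eq:seq} and take $c_{n,\cC}=c_{n,x}$, so that $\gamma_x^*=0$.

\subsection{An event in the limit experiment}\label{sub:event}

Either gate $x$ is alone in its cluster, or \eqref{eq:setar} applies and we keep the points of type $x$. In both cases $\Lambda$ is the product of a factor $\Lambda_x(v_x)$ and of an independent factor not involving $v_x$. The former is the likelihood ratio of a Poisson process with intensity proportional to
$$dt\,\big[(1-G_{v_x}(t))Q^0+G_{v_x}(t)Q^1\big],$$
for two probability laws $Q^0,Q^1$. These are distinct, since $\Lambda$ tends to $0$ at infinity. In this subsection we write $v$ for $v_x$.

Let $\chi_i$ be $dQ^0/dQ^1$ at the mark of point $i$ if $t_i>0$, and $dQ^1/dQ^0$ if $t_i<0$. Put $e_v(t)=|G_v(t)-\ind_{t>0}|$ and $e(v)=\max(e_v(-1),e_v(1))$. When all $\chi_i$ are finite,
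\begin{equation}\label{eq:flip}
\frac{\Lambda_x(v)}{\Lambda_x(0,0)}=\prod_i\big(1+e_v(t_i)(\chi_i-1)\big).
\end{equation}

Consider first the points with $|t_i|>1$. Since $\int e_{v^*}<\infty$, with positive probability all their marks come from $Q^1$ on the right and from $Q^0$ on the left. Then $\sum e^{-|t_i|}\chi_i<\infty$. Their contribution to \eqref{eq:flip} is almost surely bounded in $v$, because $\sup\Lambda_x<\infty$ and the absence of points in $[-1,1]$ is an independent event of positive probability. If $e(v)<1/4$, then $|\gamma|<1$, $\omega<1$, and $e_v(t)\le2e(v)e^{1-|t|}$ for $|t|>1$. So for some constant $C_0$, with positive probability, this contribution is at most $\exp(C_0e(v))$ for all $v$.

For small $\kappa>0$, the marks with $\chi\le1-\kappa$ have positive intensity on each side of $0$. Take $N\ge(C_0+1)/\kappa$. With positive probability, all points in $[-1,1]$ have $\chi_i\le1-\kappa$, and there are at least $N$ of them on each side. On one of the two sides, they all have $e_v(t_i)\ge e(v)$.

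On the intersection $\mathcal E$ of these two independent events, \eqref{eq:flip} is at most $\exp(-e(v))$ for all $v$. Decreasing $\kappa$ if necessary, it is at most $1-\kappa$ for every step $(\gamma,0)$ which separates the points differently from the step at $0$. If the cluster contains both gates, we also require that $[-1,1]$ contain no point of the other type.

\subsection{Return to the sample}

Let $t_k=n(Z_k-c_{n,x})$ and $\hat L=\sup L_n$. We use Theorems \ref{thm:rate} and \ref{thm:limit}, with the last remark of Section \ref{sub:poisson}. There is $p>0$ such that, for each $\varepsilon>0$, the following hold with probability at least $p-o(1)$:
\begin{itemize}
\item every maximizer has $e(v_x)\le\varepsilon$;
\item there are points $t_k$ in $(-1,0)$ and in $(0,1)$;
\item every parameter whose gate $x$ is a step separating the $t_k$ differently from the step at $0$ has likelihood at most $(1-\kappa/2)\hat L$.
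\end{itemize}
Suppose that a maximizer has $v_x=(\gamma,\omega)$ with $\omega>0$, and freeze its other coordinates. For small $\varepsilon$ we have $|\gamma|<1$ and $\omega\le C/\log(1/\varepsilon)<1$.

For $S\subset\{1,\dots,n\}$, let $L_S$ be the likelihood when $U_{k,x}$ is forced to equal $\ind_{t_k>\gamma}$ for $k\notin S$, and the opposite value for $k\in S$. Put $H(S)=\sum_{k\in S}|t_k-\gamma|$. For every $\omega'>0$,
\begin{equation}\label{eq:gibbs}
L_n(\gamma,\omega')=\frac{\sum_Se^{-H(S)/\omega'}L_S}{\sum_Se^{-H(S)/\omega'}} .
\end{equation}
Let $H_1=\min_k|t_k-\gamma|<1$. Let $\delta$ be the minimum of $1$ and of the spacings between the points in $[-3,3]$. A set with $H(S)<H_1+\delta/2$ is empty or consists of one neighbour of $\gamma$. It is therefore realized by a step, and $L_S\le\hat L$. Among the empty set and the singleton of the nearest point, at least one differs from the step at $0$, and so has $L_S\le(1-\kappa/2)\hat L$. Using \eqref{eq:gibbs} with $\omega'=\omega$,
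$$0=\sum_Se^{-H(S)/\omega}(L_S-\hat L)\le-\frac\kappa2\hat Le^{-H_1/\omega}+e^{-(H_1+\delta/2)(1/\omega-1)}\sum_Se^{-H(S)}L_S .$$
By \eqref{eq:gibbs} with $\omega'=1$, the last sum is at most $\hat L\prod_k(1+e^{1-|t_k|})$. Hence
$$\frac\kappa2\le e^{2-\delta/(2\omega)}\prod_k(1+e^{1-|t_k|}).$$
The product is tight by \eqref{eq:prod}, and $1/\delta$ is tight by the Poisson limit. For $\varepsilon$ small enough, this inequality can hold only on an event of probability at most $p/2$. So, with probability at least $p/2-o(1)$, every maximizer has $\omega=0$.\qed

\section{The test: proof of Theorem \ref{thm:test}}\label{app:test}

Part (a) follows from Theorems \ref{thm:rate} and \ref{thm:limit}, since the maximum over $h$ cancels in the ratio.

\medskip\noindent\emph{Part (b).}
Under the null hypothesis $v^*=0$, so \eqref{eq:setar} depends only on $\theta^*$. The two types of points form independent processes. The event $\mathcal E$ of Section \ref{sub:event}, without its last requirement, occurs for both types with positive probability. Then $v=0$ maximizes $\Lambda$, and $T=0$.

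Modify this event so that the marks in $[-1,1]$ favour the step at $-1/2$ for type $1$ and the step at $1/2$ for type $2$. Require also that $(-1/2,1/2)$ contain a point of type $1$ to the left of a point of type $2$. The same bounds show that every common step loses a fixed factor against this pair of steps. So $\PP(T>0)>0$.

We now show that there is no atom at a positive level. Given the positions, the types and the $\bar y_i$, the $\eta_i$ are independent and have densities, by Hypothesis \ref{hyp2}(iii). The logarithm of each of the two suprema defining $T$ is a convex Lipschitz function of $\eta_i$. Where it is differentiable, its derivative is
$$\frac{ge^{\eta_i}}{1-g+ge^{\eta_i}}-\ind_{t_i>0},$$
where $g$ is any limit of $g_i(v)$ along a maximizing sequence. This derivative determines $g$.

A Lipschitz function has zero derivative almost everywhere on a level set. Hence, almost surely on an event $\{T=\text{const}\}$, the maximizing sequences of the two problems have the same limiting gate value at every point. These sequences are bounded, and \eqref{eq:setar} converges uniformly on bounded sets. So the two suprema are equal and the constant is $0$.

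Part (a) applies to every sequence in $\Theta_0$ converging to $\theta^*$, and $(\hat\phi_n,\hat c_{n,1})$ is consistent. So the simulated law of $T_n$ converges in probability to the law of $T$. If $\alpha<\PP(T>0)$, the $(1-\alpha)$-quantiles of $T$ form a compact subset of $(0,\infty)$, where its distribution function is continuous. Hence $\PP(T_n>k_n)\to\alpha$.

\medskip\noindent\emph{Part (c).}
By \eqref{eq:dist}, $n\,d(\theta_n,\Theta_0)^2\ge\kappa\varsigma_n$. If $\varsigma_n\to\infty$, Theorem \ref{thm:rate} gives $T_n\to\infty$ in probability. The quantile $k_n$ is tight, because it is computed at a SETAR model converging to the one with parameters $(\phi^*,c_1^*)$. The same argument applies to a fixed alternative.

Suppose that $\varsigma_n$ is bounded, and pass to a subsequence satisfying \eqref{eq:seq}. Under the SETAR model $(\phi_n,c_{n,1})$, the likelihood ratio of $\theta_n$ converges in law to $\Lambda(v)$ for some $v$, which is almost surely positive by \eqref{eq:setar}. By Le Cam's first lemma, this null sequence is contiguous to the alternative. The law of $X_0$ plays no role, since the law of $X_1$ depends on it only by $o(1)$. A test with power tending to $1$ therefore rejects this null sequence with probability tending to $1$.\qed

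\end{document}
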